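\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{{\rm d}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\uX}{\underline{X}}

\title{A Short Proof of the Optimality of Periodic Double-Barrier Strategies
for Spectrally Negative L\'evy Processes with Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Consider a spectrally negative L\'evy process, with finite mean and not the
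negative of a subordinator, that may be pushed up at any time and pushed down
only at independent Poisson times. The two unit costs of control have a positive
sum. The running cost is convex, of polynomial growth, and steep enough at
$\pm\infty$ for both controls to be worthwhile. Under somewhat stronger
assumptions, Yamazaki and Zhang proved that a double-barrier strategy is optimal,
with barriers given by the unique solution of two equations. We give a short
proof of their theorem. The Wiener--Hopf factorization turns the two equations
into the fixed-point equation of a contraction, and optimality follows from the
tangent-line inequality for the running cost. The proof needs no scale functions,
smooth fit or It\^o calculus. The scale-function formulas for the barriers and
the value function are recovered afterwards.

\section{Introduction}
We consider the two-sided stochastic control problem of Yamazaki and Zhang
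\cite{YZ}. A spectrally negative L\'evy process, which one may think of as an
inventory level, can be raised at any moment at unit cost $C_U$. It can be
lowered, at unit cost $C_D$, only when an independent Poisson clock of rate $r$
rings. A convex running cost $f$ is charged on the controlled process, and the
expected net present value (NPV) of all costs, discounted at rate $q$, is to be
minimized.

Let $Y^{a,b}_x$ be the process that starts at $x$, is reflected from below at
$a$, and is cut back to $b$ at each Poisson time at which it exceeds $b$. The
main result of \cite{YZ} (Proposition 3.13 and Theorem 4.7 there) says that there
is exactly one pair $a<b$ for which
$\E[\int_0^\infty e^{-qt}f'(Y_x^{a,b}(t))\,\diff t]$ equals $-C_U$ at $x=a$ and
$C_D$ at $x=b$, and that the corresponding strategy is optimal. We prove this
when $C_U+C_D>0$, the process has finite mean and is not the negative of a
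subordinator, and $f$ has polynomial growth with $f'(-\infty)<-qC_U$ and
$f'(\infty)>qC_D$. These conditions follow from those of \cite{YZ}.

The proof in \cite{YZ}, the only one we know of, uses the guess-and-verify
method, as does the solution of the continuously monitored problem in \cite{BY}.
Starting from identities in \cite{MMNP,NPYY}, it writes the NPV of a barrier
strategy in scale functions and locates the barriers by a tangency argument. It
then establishes smooth fit, evaluates the generator, and applies It\^o's formula
with a transversality estimate. Scale functions have been avoided in related
problems. Noba and Yamazaki \cite{NY1,NY2} treat one-sided control by pathwise
comparison, and the barrier equations above are modeled on theirs. Mordecki and
Oli\'u \cite{MO} treat continuous two-sided control through a Dynkin game. These
works still verify a variational inequality by stochastic calculus. Noba
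\cite{Noba} avoids that step in a periodic dividend problem, where the lower
barrier is fixed at zero and there is no running cost, by dynamic programming
between the dividend opportunities.

Our proof has three steps.
\begin{enumerate}
\item Conditioning on the first Poisson time and applying the Wiener--Hopf
factorization gives a linear equation for the expectation above, as a function
of $x$ (Lemma \ref{lem:linear}).
\item The functions in this equation are monotone. So, when the barrier equations
hold, truncating their \emph{arguments} at $a$ and $b$ is the same as truncating
their \emph{values} at $-C_U$ and $C_D$. The unknown barriers then disappear,
leaving a contraction with ratio $r/(q+r)$. Banach's theorem gives existence and
uniqueness together (Proposition \ref{prop:exist}).
\item Integrating the tangent-line inequality for $f$ along the candidate path
compares the candidate directly with every admissible strategy (Theorem
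\ref{thm:main}).
\end{enumerate}

The tools have precedents. Step 3 is the classical sufficiency argument for
first-order conditions in convex singular control \cite{BR,CH}; for one-sided
L\'evy problems, Ferrari and Salminen \cite{FS} combine it with the Wiener--Hopf
factorization. Placing a truncation between the two Wiener--Hopf factors, as in
Step 2, is how Boyarchenko and Levendorski\u{\i} \cite{BL} value the option to
abandon a monotone stream, and they iterate this in regime-switching models.
Fixed-point arguments over exponential or renewal periods appear in
\cite{JP,Noba}. What we add is the reduction of the two coupled equations of
\cite{YZ} to one contraction, and the observation that these equations already
supply the first-order conditions for optimality.

Section \ref{sec:problem} states the problem. Section \ref{sec:barrier} finds the
barriers, and Section \ref{sec:verification} completes the proof. Section
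\ref{sec:scale}, on which the proof does not depend, recovers the semi-explicit
solution of \cite{YZ}; the computations for it are in the appendix.

Throughout, $f'$ is the right derivative, $g(\pm\infty)$ are the limits of a
monotone function $g$, and $\|\cdot\|$ is the supremum norm. A function has
polynomial growth if its absolute value is bounded by a polynomial. We write
$e_p$ for an exponential time of rate $p>0$, independent of everything else.

\section{Problem formulation}\label{sec:problem}
Let $X$ be a L\'evy process with $X(0)=0$ that has no positive jumps and is not
the negative of a subordinator. Let $\psi(s)\coloneqq\log\E[e^{sX(1)}]$ for
$s\ge0$, and for $p>0$ let $\Phi_p$ be the positive root of $\psi(s)=p$. Let
$N^r$ be an independent Poisson process of rate $r>0$, with arrival times
$T(1)<T(2)<\cdots$, and put $T(0)\coloneqq0$. Adaptedness and stopping times
refer to the completed filtration of $(X,N^r)$.

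A strategy $\pi=(R^\pi,L^\pi)$ consists of two adapted, non-decreasing,
c\`adl\`ag processes with $R^\pi(0-)=L^\pi(0-)=0$, where
$L^\pi(t)=\int_{[0,t]}\nu^\pi(s)\,\diff N^r(s)$ for some adapted c\`agl\`ad
process $\nu^\pi$. From the initial value $x\in\R$, it produces the controlled
process
\[
Y^\pi_x\coloneqq x+X+R^\pi-L^\pi.
\]
Fix $q>0$. For a non-decreasing c\`adl\`ag process $K$ with $K(0-)=0$, write
\[
m(K)\coloneqq\E\left[\int_{[0,\infty)}e^{-qt}\,\diff K(t)\right]=\E[K(e_q)].
\]
The NPV of costs is
\[
v^\pi(x)\coloneqq\E\left[\int_0^\infty e^{-qt}f(Y_x^\pi(t))\,\diff t\right]
+C_U\,m(R^\pi)+C_D\,m(L^\pi).
\]
The set $\Pi_x$ of \emph{admissible} strategies consists of those for which
$\E|f(Y^\pi_x(e_q))|$, $m(R^\pi)$ and $m(L^\pi)$ are finite. The value function
is $v(x)\coloneqq\inf_{\pi\in\Pi_x}v^\pi(x)$. The following assumptions are in
force throughout.

\begin{assumption}\label{asm:f}
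The real constants $C_U,C_D$ satisfy $C_U+C_D>0$. The function $f:\R\to\R$ is
convex and of polynomial growth, with $f'(-\infty)<-qC_U$ and $f'(\infty)>qC_D$.
\end{assumption}

\begin{assumption}\label{asm:X}
$\E|X(1)|<\infty$.
\end{assumption}

By convexity, $f'$ also has polynomial growth. By Assumption \ref{asm:X},
$X(e_p)$ is integrable, with mean $\psi'(0+)/p$.

\begin{remark}
In \cite{YZ}, the two slope conditions appear as Assumption 2.1(2) and (3). That
paper also requires $f$ to be piecewise $C^1$, and to be slowly or regularly
varying at each end at which it is unbounded, which implies polynomial growth. It
requires an exponential moment of the jumps, which implies Assumption
\ref{asm:X}. Its setting is therefore contained in ours.
\end{remark}

\section{Periodic-classical barrier strategies}\label{sec:barrier}
Put $\uX(t)\coloneqq\inf_{s\le t}X(s)$. The process started at $x$ and reflected
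from below at $a$ is
\begin{equation}\label{eq:reflected}
Y^{a,\infty}_x(t)\coloneqq x+X(t)+(a-x-\uX(t))^+
=\big((x+\uX(t))\vee a\big)+X(t)-\uX(t).
\end{equation}
For $a<b$, the \emph{periodic-classical barrier strategy}
$\pi_{a,b}=(R^{a,b},L^{a,b})$ from $x$, and its controlled process $Y^{a,b}_x$,
are built as in \cite{NPYY,YZ}. Before $T(1)$, we take $R^{a,b}=(a-x-\uX)^+$ and
$L^{a,b}=0$. At $T(1)$, which almost surely is not a jump time of $X$, the
process $L^{a,b}$ jumps so as to move the state to $Y^{a,b}_x(T(1)-)\wedge b$.
The construction then restarts from this position, and so on. Thus
$\nu^{\pi_{a,b}}(t)=(Y^{a,b}_x(t-)-b)^+$. We write $v_{a,b}$ for the NPV of
$\pi_{a,b}$.

Reflection at $a$ and truncation at $b$ both preserve order, and the construction
gives the following properties.
\begin{itemize}
\item[(P1)] $Y^{a,b}_x$ is non-decreasing in $x$, and equals $Y^{a,b}_a$ for
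$x\le a$. Moreover,
$a\le Y^{a,b}_x\le Y^{a,\infty}_x\le(x\vee a)+X-\uX$.
\item[(P2)] $\diff R^{a,b}$ is carried by $\{t:Y^{a,b}_x(t)=a\}$, and
$\diff L^{a,b}$ by $\{t:Y^{a,b}_x(t)=b\}$. Also, $Y^{a,b}_x(T(i))\le b$ for
$i\ge1$.
\item[(P3)] $Y^{a,b}_x$ is strong Markov. Indeed, after a stopping time $\tau$ it
is given by the same construction, applied to $Y^{a,b}_x(\tau)$ and the
subsequent increments of $(X,N^r)$.
\end{itemize}

\subsection{Fluctuation identities}
The only result of fluctuation theory needed for the main theorem is the
Wiener--Hopf factorization; see \cite[Chapters VI and VII]{Bertoin} or
\cite[Section 8.1]{Kyprianou}. (It is trivial when $X$ is a pure drift.)
\begin{itemize}
\item[(WH)] For $p>0$, the variables $\uX(e_p)$ and $X(e_p)-\uX(e_p)$ are
independent. Both $X(e_p)-\uX(e_p)$ and $\sup_{t\le e_p}X(t)$ are exponentially
distributed with rate $\Phi_p$.
\end{itemize}
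We abbreviate
\[
\Phi\coloneqq\Phi_{q+r},\qquad I\coloneqq\uX(e_{q+r})\le0,\qquad
S\coloneqq X(e_{q+r})-I.
\]

\begin{lemma}\label{lem:admissible}
For $a<b$ and $x\in\R$, we have $\pi_{a,b}\in\Pi_x$ and
$\E|f'(Y^{a,b}_x(e_q))|<\infty$.
\end{lemma}
\begin{proof}
By (P1) and (WH), all moments of $Y^{a,b}_x(e_q)$ are finite, which settles the
conditions on $f$ and $f'$. The increase of $R^{a,b}$ over $(T(i),T(i+1)]$ is at
most the supremum of $X(T(i))-X(t)$ over that interval. This supremum is
independent of $T(i)$ and distributed as $-\uX(e_r)$, which is integrable by (WH)
and Assumption \ref{asm:X}. Since $\sum_{i\ge0}\E[e^{-qT(i)}]<\infty$, we get
$m(R^{a,b})<\infty$. Finally, $L^{a,b}\le x-a+X+R^{a,b}$ gives
$m(L^{a,b})<\infty$.
\end{proof}

The next lemma serves only to show that the upper barrier is unique.

\begin{lemma}\label{lem:support}
The support $\Sigma$ of the law of $I$ is an interval, possibly $\{0\}$.
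\end{lemma}
\begin{proof}
As $\Sigma\subset(-\infty,0]$ is closed, it suffices to take $z\in\Sigma$ with
$z<0$ and show that $z+c\in\Sigma$ for all small $c>0$. Let
$\sigma_c\coloneqq\inf\{t:X(t)>c\}$. By (WH),
$\E[e^{-q\sigma_c}]=e^{-\Phi_qc}$, so $\sigma_c\downarrow0$ almost surely as
$c\downarrow0$. Hence, for all small $c\in(0,-z/2)$, the event
$\{\sigma_c<e_{q+r},\ \uX(\sigma_c)>z/2\}$ has positive probability. Given this
event, $X(\sigma_c)=c$ and $I=\uX(\sigma_c)\wedge(c+I')$, where $I'$ has the law
of $I$ by the strong Markov property and lack of memory. Since $c+z<z/2$, we have
$I=c+I'$ whenever $I'$ is close to $z$. Thus $z+c\in\Sigma$.
\end{proof}

\subsection{Candidate barriers}
For $a<b$, define
\[
v^{f'}_{a,b}(x)\coloneqq
\E\left[\int_0^\infty e^{-qt}f'(Y^{a,b}_x(t))\,\diff t\right],
\qquad w_{a,b}(x)\coloneqq v^{f'}_{a,b}(x\wedge b).
\]
By (P1), $v^{f'}_{a,b}$ is non-decreasing and is constant on $(-\infty,a]$, so
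$w_{a,b}$ is bounded. The barriers of \cite{YZ} are selected by the condition
\[
\mathfrak{C}:\qquad v^{f'}_{a,b}(a)=-C_U\quad\text{and}\quad v^{f'}_{a,b}(b)=C_D.
\]
For a bounded measurable function $w$, let
\begin{align*}
\cH w(x)&\coloneqq\frac{\E[(f'+rw)(x+S)]}{q+r}
=\frac{\Phi}{q+r}\int_x^\infty e^{-\Phi(y-x)}(f'+rw)(y)\,\diff y,\\
\cG_{a,b}w(x)&\coloneqq\E\big[\cH w\big(((x\wedge b)+I)\vee a\big)\big].
\end{align*}
The function $\cH w$ is continuous. It may be unbounded, but $f'$ cancels in
differences, so
\begin{equation}\label{eq:contraction}
\|\cH w_1-\cH w_2\|\le\frac{r}{q+r}\|w_1-w_2\|.
\end{equation}

\begin{lemma}\label{lem:linear}
For $a<b$ and $x\in\R$,
\begin{equation}\label{eq:onestep}
v^{f'}_{a,b}(x)=\E\big[\cH w_{a,b}\big((x+I)\vee a\big)\big].
\end{equation}
Consequently, $v^{f'}_{a,b}$ is continuous, and $w_{a,b}$ is the only bounded
measurable solution of $w=\cG_{a,b}w$.
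\end{lemma}
\begin{proof}
The Markov property at $T(1)$, which is exponential and independent of $X$, gives
\[
v^{f'}_{a,b}(x)
=\E\left[\int_0^\infty e^{-(q+r)t}(f'+rw_{a,b})(Y^{a,\infty}_x(t))\,\diff t\right]
=\frac{\E\big[(f'+rw_{a,b})(Y^{a,\infty}_x(e_{q+r}))\big]}{q+r}.
\]
By \eqref{eq:reflected}, $Y^{a,\infty}_x(e_{q+r})=((x+I)\vee a)+S$. As $S$ is
independent of $I$, this proves \eqref{eq:onestep}. Continuity follows by bounded
convergence. Replacing $x$ with $x\wedge b$ gives $w_{a,b}=\cG_{a,b}w_{a,b}$, and
\eqref{eq:contraction} rules out a second bounded solution.
\end{proof}

Since $\cH$ is unaffected by the values of $f'$ at the kinks of $f$, the lemma
also shows that $\mathfrak{C}$ does not depend on our use of the right
derivative.

\subsection{Existence of candidate barriers}
We now replace the truncations at $a$ and $b$ in $\cG_{a,b}$ with truncations at
$-C_U$ and $C_D$:
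\[
\cK w(x)\coloneqq\E\big[\cH w(x+I)\vee(-C_U)\big],\qquad
\cG w(x)\coloneqq\cK w(x)\wedge C_D.
\]
Let $\cW$ be the set of non-decreasing functions $w:\R\to\R$ with
$w(-\infty)=-C_U$ and $w(\infty)=C_D$. It is non-empty, and complete in the
supremum norm.

\begin{lemma}\label{lem:levels}
For $w\in\cW$, the equations $\cH w(a)=-C_U$ and $\cK w(b)=C_D$ have unique
solutions $a(w)$ and $b(w)$. Moreover, $a(w)<b(w)$ and
$\cG w=\cG_{a(w),b(w)}w\in\cW$.
\end{lemma}
\begin{proof}
The function $g\coloneqq(f'+rw)/(q+r)$ is non-decreasing. Hence so is the
continuous function $h\coloneqq\cH w=\E[g(\cdot+S)]$, which has the same limits
as $g$ by monotone convergence. By Assumption \ref{asm:f},
\begin{equation}\label{eq:limits}
h(-\infty)<-C_U<C_D<h(\infty).
\end{equation}
If $h(x)=h(x')$ with $x<x'$, then $g(x+s)=g(x'+s)$ for almost every $s>0$, so the
monotone function $g$ is constant on $(x,\infty)$. Therefore
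\begin{equation}\label{eq:strict}
x<x'\ \text{ and }\ h(x)=h(x')\quad\Longrightarrow\quad h(x)=h(\infty).
\end{equation}
It follows that $a(w)$ exists and is unique, and that
$k\coloneqq h\vee(-C_U)=h(\cdot\vee a(w))$.

The function $\cK w=\E[k(\cdot+I)]$ is continuous and non-decreasing. It equals
$-C_U$ on $(-\infty,a(w)]$ and tends to $h(\infty)$ at $\infty$. So it takes the
value $C_D$, and does so only to the right of $a(w)$. Suppose that it does so at
two points $b<b'$. Then $k(b+I)=k(b'+I)$ almost surely, and by continuity
$k(b+z)=k(b'+z)$ for every $z\in\Sigma$. By \eqref{eq:strict}, the continuous
function $k(b+\cdot)$ maps the interval $\Sigma$ into $\{-C_U,h(\infty)\}$, and
so is constant on $\Sigma$. Hence $C_D=\cK w(b)\in\{-C_U,h(\infty)\}$,
contradicting \eqref{eq:limits}. Thus $b(w)$ is unique. Finally,
$\cG w=\cK w(\cdot\wedge b(w))=\cG_{a(w),b(w)}w$, and this function lies in
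$\cW$.
\end{proof}

\begin{proposition}\label{prop:exist}
Under Assumptions \ref{asm:f} and \ref{asm:X}, exactly one pair $a^*<b^*$
satisfies $\mathfrak{C}$.
\end{proposition}
\begin{proof}
Truncation and averaging do not increase distances. So, by
\eqref{eq:contraction} and Lemma \ref{lem:levels}, $\cG$ is a contraction of
$\cW$. Let $w^*$ be its unique fixed point, and set $a^*\coloneqq a(w^*)$ and
$b^*\coloneqq b(w^*)$. Then $w^*=\cG_{a^*,b^*}w^*$, so $w^*=w_{a^*,b^*}$ by Lemma
\ref{lem:linear}. As $w^*=\cG w^*$ equals $-C_U$ at $a^*$ and $C_D$ at $b^*$, the
pair satisfies $\mathfrak{C}$.

Conversely, let $a<b$ satisfy $\mathfrak{C}$. Then $w\coloneqq w_{a,b}\in\cW$.
Taking $x=a$ in \eqref{eq:onestep} gives $\cH w(a)=-C_U$, so $a=a(w)$. Hence
\eqref{eq:onestep} reads $v^{f'}_{a,b}=\cK w$, and taking $x=b$ gives $b=b(w)$.
Therefore $\cG w=\cG_{a,b}w=w$, so $w=w^*$ and $(a,b)=(a^*,b^*)$.
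\end{proof}

\section{Verification}\label{sec:verification}
Fix $x\in\R$. Write $(R^*,L^*)$ for the strategy $\pi_{a^*,b^*}$ from $x$, and
put $Y^*\coloneqq Y^{a^*,b^*}_x$ and $u\coloneqq v^{f'}_{a^*,b^*}$. The next
lemma says that, to first order, a unit of control applied at time $t$ changes
the running cost by $u(Y^*(t))$.

\begin{lemma}\label{lem:price}
Let $K$ be adapted, non-decreasing and c\`adl\`ag, with $K(0-)=0$ and
$m(K)<\infty$. Then
\[
J(K)\coloneqq\E\left[\int_0^\infty e^{-qt}f'(Y^*(t))K(t)\,\diff t\right]
=\E\left[\int_{[0,\infty)}e^{-qt}u(Y^*(t))\,\diff K(t)\right]\in(-\infty,\infty].
\]
\end{lemma}
\begin{proof}
Subtracting $f'(a^*)$ from $f'$, and hence $f'(a^*)/q$ from $u$, changes both
sides by the same finite amount. As $Y^*\ge a^*$, it also makes the integrands
non-negative, so Tonelli's theorem may be used. For $\ell>0$, let
$\tau_\ell\coloneqq\inf\{t\ge0:K(t)\ge\ell\}$. Since
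$\{\tau_\ell\le t\}=\{K(t)\ge\ell\}$, this is a stopping time and
$K(t)=\int_0^\infty1_{\{\tau_\ell\le t\}}\,\diff\ell$. By (P3),
\begin{align*}
J(K)&=\int_0^\infty\E\left[\int_{\tau_\ell}^\infty
e^{-qt}f'(Y^*(t))\,\diff t\right]\diff\ell\\
&=\E\left[\int_0^\infty e^{-q\tau_\ell}u(Y^*(\tau_\ell))
1_{\{\tau_\ell<\infty\}}\,\diff\ell\right].
\end{align*}
This is the claim, because $\diff K$ is the image on $[0,\infty)$ of Lebesgue
measure under $\ell\mapsto\tau_\ell$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $X$ be spectrally negative and not the negative of a subordinator, and let
Assumptions \ref{asm:f} and \ref{asm:X} hold. Let $(a^*,b^*)$ be the unique pair
satisfying $\mathfrak{C}$. Then $\pi_{a^*,b^*}$ is optimal from every initial
value:
\[
v_{a^*,b^*}(x)=\inf_{\pi\in\Pi_x}v^\pi(x),\qquad x\in\R.
\]
Moreover, $v$ is convex and continuously differentiable, with
$v'=v^{f'}_{a^*,b^*}$.
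\end{theorem}
\begin{proof}
Let $y\in\R$ and $\pi\in\Pi_y$. The function $u$ is non-decreasing, with
$u(a^*)=-C_U$ and $u(b^*)=C_D$. By (P1) and (P2), we thus have
$u(Y^*(t))\ge-C_U$ at all times, and $u(Y^*(t))\le C_D$ at the Poisson times,
which carry $\diff L^\pi$. Lemma \ref{lem:price} gives
\begin{equation}\label{eq:foc}
J(R^\pi)+C_U\,m(R^\pi)\ge0,\qquad C_D\,m(L^\pi)-J(L^\pi)\ge0.
\end{equation}
Since $R^*$ acts only when $Y^*=a^*$, and $L^*$ only when $Y^*=b^*$, it also
gives
\begin{equation}\label{eq:slack}
J(R^*)+C_U\,m(R^*)=0,\qquad C_D\,m(L^*)-J(L^*)=0.
\end{equation}
In particular, $J(L^\pi)$, $J(R^*)$ and $J(L^*)$ are finite. By convexity,
\[
f(Y^\pi_y)-f(Y^*)\ge f'(Y^*)\,\big(y-x+R^\pi-L^\pi-R^*+L^*\big).
\]
Integrate against $e^{-qt}\,\diff t$, take expectations, and add the difference
of the control costs. The terms in $R^*$ and $L^*$ cancel by \eqref{eq:slack},
and those in $R^\pi$ and $L^\pi$ are non-negative by \eqref{eq:foc}. Hence
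\[
v^\pi(y)\ge v_{a^*,b^*}(x)+u(x)(y-x).
\]
Taking $y=x$ proves optimality, as $\pi_{a^*,b^*}$ is admissible by Lemma
\ref{lem:admissible}. For general $y$, the infimum over $\pi$ gives
$v(y)\ge v(x)+u(x)(y-x)$. So $v$ is convex, with subgradient $u(x)$ at each $x$.
Since $u$ is continuous, $v'=u$.
\end{proof}

\section{Expressions via scale functions}\label{sec:scale}
The proof of the main theorem is complete. The solution is also given
semi-explicitly in \cite{YZ}, and we now recover that description.

For $p>0$, the scale function $W^{(p)}$ vanishes on $(-\infty,0)$, is continuous
on $[0,\infty)$, and has Laplace transform $1/(\psi(\theta)-p)$ for
$\theta>\Phi_p$; see \cite[Chapter 8]{Kyprianou}. Put
$\overline{W}^{(p)}(x)\coloneqq\int_0^xW^{(p)}(y)\,\diff y$ and
$\tilde f(x)\coloneqq f(x)+qC_Ux$. For $a<b$ and $x\in\R$, let
\begin{align*}
Z^{(q)}(x,\Phi)&\coloneqq e^{\Phi x}
\left(1-r\int_0^xe^{-\Phi z}W^{(q)}(z)\,\diff z\right),\\
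\rho_a(x)&\coloneqq\int_a^xW^{(q)}(x-y)\tilde f'(y)\,\diff y,\\
\Gamma(a,b)&\coloneqq\int_a^\infty\tilde f'(y)Z^{(q)}(b-y,\Phi)\,\diff y
+\frac{r}{\Phi}(C_U+C_D),\\
\gamma(a,b)&\coloneqq\Phi\,\Gamma(a,b)-r\big(C_U+C_D+\rho_a(b)\big).
\end{align*}
The functions $\Gamma$ and $\gamma$ are those of \cite{YZ}. The following is
proved in Appendix \ref{app:proof}.

\begin{proposition}\label{prop:scale}
Under the assumptions of Theorem \ref{thm:main}, the following hold.
\begin{itemize}
\item[(i)] A pair $a<b$ satisfies $\mathfrak{C}$ if and only if
$\Gamma(a,b)=\gamma(a,b)=0$.
\item[(ii)] For $x\in\R$,
\[
v(x)=\frac{\tilde f(a^*)-C_U\psi'(0+)}{q}-C_Ux
-\int_{a^*}^x\overline{W}^{(q+r)}(x-y)
\big(\tilde f'(y)-r\rho_{a^*}(y\wedge b^*)\big)\,\diff y.
\]
\end{itemize}
\end{proposition}

\appendix
\section{Proof of Proposition \ref{prop:scale}}\label{app:proof}
Write $\lambda\coloneqq q+r$. We use the explicit form of the second
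Wiener--Hopf factor \cite[Section 8.1]{Kyprianou}:
\begin{equation}\label{eq:factor}
\E[e^{\theta I}]=\frac{\lambda\,(\Phi-\theta)}{\Phi\,(\lambda-\psi(\theta))},
\qquad\theta>\Phi.
\end{equation}

\begin{lemma}\label{lem:resolvent}
Let $\phi$ be measurable and of polynomial growth, with $\E[\phi(a+S)]=0$. Then,
for $x\in\R$,
\[
\lambda^{-1}\E\big[\phi\big(((x+I)\vee a)+S\big)\big]
=-\int_a^xW^{(\lambda)}(x-y)\phi(y)\,\diff y.
\]
\end{lemma}
\begin{proof}
We may take $a=0$. Both sides are continuous and vanish for $x\le0$, so it
suffices to compare their Laplace transforms on $[0,\infty)$, denoted by a hat,
at $\theta>\Phi$. The function $h\coloneqq\lambda^{-1}\E[\phi(\cdot+S)]$ is
locally absolutely continuous, with $h(0)=0$ and $h'=\Phi(h-\phi/\lambda)$ almost
everywhere. Hence $\hat h(\theta)=\Phi\hat\phi(\theta)/(\lambda(\Phi-\theta))$.
The left-hand side equals $\E[h(x+I)1_{\{x+I>0\}}]$. By \eqref{eq:factor}, its
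transform is
$\hat h(\theta)\E[e^{\theta I}]=\hat\phi(\theta)/(\lambda-\psi(\theta))$, which
is that of the right-hand side.
\end{proof}

\noindent(i) Fix $a<b$. By Lemma \ref{lem:linear}, $w_{a,b}+C_U$ is the only
bounded solution $\eta$ of
\begin{equation}\label{eq:shifted}
\eta(x)=\lambda^{-1}
\E\big[(\tilde f'+r\eta)\big((((x\wedge b)+I)\vee a)+S\big)\big],\qquad x\in\R.
\end{equation}
Let $\omega\coloneqq-\rho_a(\cdot\wedge b)$. Like the right-hand side of
\eqref{eq:shifted}, it is constant on $(-\infty,a]$ and on $[b,\infty)$. Laplace
transforms show that $W^{(\lambda)}-W^{(q)}=rW^{(\lambda)}*W^{(q)}$, so $\omega$
solves
\begin{equation}\label{eq:volterra}
\eta(x)=-\int_a^xW^{(\lambda)}(x-y)(\tilde f'+r\eta)(y)\,\diff y,
\qquad x\in[a,b].
\end{equation}
By Gronwall's inequality, this equation has no other bounded solution on $[a,b]$.
Fubini's theorem and the definition of $Z^{(q)}$ give
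\[
\int_a^\infty e^{\Phi(b-y)}(\tilde f'+r\omega)(y)\,\diff y
=\int_a^\infty\tilde f'(y)Z^{(q)}(b-y,\Phi)\,\diff y-\frac r\Phi\rho_a(b)
=\frac{\gamma(a,b)}{\Phi},
\]
that is,
\begin{equation}\label{eq:gamma}
\E[(\tilde f'+r\omega)(a+S)]=e^{-\Phi(b-a)}\gamma(a,b).
\end{equation}

Suppose that $\mathfrak{C}$ holds, and let $\eta=w_{a,b}+C_U$. Taking $x=a$ in
\eqref{eq:shifted} gives $\E[(\tilde f'+r\eta)(a+S)]=0$. By Lemma
\ref{lem:resolvent}, $\eta$ then solves \eqref{eq:volterra}, so $\eta=\omega$.
Now \eqref{eq:gamma} gives $\gamma(a,b)=0$, and $-\rho_a(b)=\eta(b)=C_U+C_D$
gives $\Gamma(a,b)=0$.

Conversely, suppose that $\Gamma(a,b)=\gamma(a,b)=0$. By \eqref{eq:gamma}, Lemma
\ref{lem:resolvent} applies to $\tilde f'+r\omega$. Together with
\eqref{eq:volterra}, it shows that $\omega$ solves \eqref{eq:shifted}. Hence
$w_{a,b}+C_U=\omega$. As $\omega(a)=0$ and $\omega(b)=-\rho_a(b)=C_U+C_D$,
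condition $\mathfrak{C}$ holds.

\medskip
\noindent(ii) Take $(a,b)=(a^*,b^*)$, so that $w^*+C_U=\omega$. By Theorem
\ref{thm:main}, \eqref{eq:onestep} and Lemma \ref{lem:resolvent},
\begin{equation}\label{eq:derivative}
v'(x)=-C_U-\int_a^xW^{(\lambda)}(x-y)(\tilde f'+r\omega)(y)\,\diff y.
\end{equation}
It remains to find $v(a)$. Let
$G(y)\coloneqq f(y)+r\big(v(y\wedge b)+C_D(y-b)^+\big)$, so that $G'=f'+rw^*$.
From the initial value $a$, the upward control before $T(1)$ is $-\uX$. The
Markov property at $T(1)$ therefore gives
\[
\lambda v(a)=\E[G(a+S)]-\lambda C_U\E[I].
\]
Here $\E[I]=\psi'(0+)/\lambda-1/\Phi$. Integration by parts and
$\cH w^*(a)=-C_U$ give
\[
\E[G(a+S)]=G(a)+\Phi^{-1}\E[G'(a+S)]=f(a)+rv(a)-\lambda C_U/\Phi.
\]
Hence $qv(a)=f(a)-C_U\psi'(0+)$, and integrating \eqref{eq:derivative} from $a$
completes the proof. \qed

\end{document}
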